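# Typical Deep Convolutional Neural Networks Have Few Linear Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU convolutional neural network (CNN) with $L$ layers and $d$ channels can have $d^{(1+o(1))LD}$ linear regions on large images with $D$ input values. We study how many it has for typical parameters. For networks without tied weights, Hanin and Rolnick approached this question by bounding the mean. This cannot work for CNNs, whose mean is dominated by rare parameters. We prove that a He-initialized CNN with Gaussian biases has only $d^{(1+o(1))D}$ linear regions in the cube of images, with high probability and simultaneously for all image sizes, whenever $\log L=o((\log d)^{1/30})$. For depths up to $d^{1/40}$, the $D$-th root of the count is at most quasi-polynomial in the depth. The main tool is a robust general position theorem for shared weights, proved through the metric entropy of low-rank Hankel matrices. As a consequence, the known per-parameter advantage of deep CNNs over shallow ones is reversed for typical parameters.

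## 1. Introduction

A common explanation for the success of deep CNNs is that depth lets them express complicated functions with few parameters. A ReLU network is piecewise affine, so this explanation can be tested by counting its linear regions.

For fully-connected networks, the maximal number of regions grows exponentially with depth (Pascanu et al., 2013; Montúfar et al., 2014; Raghu et al., 2017; Serra et al., 2018). Hanin and Rolnick (2019a,b) showed that this maximum is far from typical. Under bounds on gradient moments and bias densities, a random network with $D$ inputs and $N\ge D$ neurons has on average at most $(TN)^D/D!$ regions per unit volume of a large cube, for a constant $T$. Their theorem assumes that no weights are tied.

Xiong et al. (2020) began the corresponding study of CNNs. They bounded the maximal number of regions and concluded that deep CNNs have exponentially more regions per parameter than shallow ones. They left random multi-layer CNNs open, pointing to the correlated weights and biases. The random case also matters in practice, since region counts at initialization are used to rank convolutional architectures (Chen et al., 2021). To our knowledge, no bound that is subexponential in the depth was known for it.

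The difficulty is that a CNN has a fixed supply of randomness, while its input dimension is unbounded. There is no independent bias to spend on each neuron. On a constant image, all neurons of a channel vanish together, and many other structured images cause similar coincidences. Moreover, a rare choice of filters acts at every position at once, so it can dominate the mean (Remark 1).

**Our Contributions.**

- We show that a typical deep CNN has, to first order in the exponent, only as many regions in the cube of images as its first layer. This holds uniformly in the image size, and the depth may exceed every power of $\log d$. For depth up to a power of $d$, we obtain a quasi-polynomial bound (Theorem 1).
- We prove a substitute for general position that survives weight sharing: no image makes many neurons per pixel nearly vanish (Theorem 2).
- For moderate depth we obtain the same count on the whole input space (Theorem 3). We deduce that a typical one-layer CNN has at least roughly the square of the number of regions of a typical deep CNN with the same order of parameters.

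Section 2 fixes the model. Section 3 states the results and outlines the main proof. Section 4 compares architectures, and Section 5 discusses what remains open. Complete proofs are in the Supplementary Material.

## 2. Preliminary

Fix a filter size $f\ge1$, a number $d_0\ge1$ of input channels and a bias scale $\sigma>0$. The letter $C$ denotes positive constants that depend only on $f,d_0,\sigma$ and may change from line to line. We always assume $d\ge C$.

The CNN $\mathcal N$ has $L$ hidden layers. Each has $d$ filters of size $f\times f$ and stride one, without padding or pooling. The input has size $n_1\times n_2\times d_0$ with $n_1,n_2>L(f-1)$, and $D=n_1n_2d_0$. The parameters $\theta$ are independent centered Gaussians. Weights have variance $2/\text{fan-in}$ (He et al., 2015), and biases have variance $\sigma^2$. One draw of $\theta$ defines a network for every image size.

Explicitly, let $x(v)\in\mathbb R^{d_0}$ be the input at pixel $v$, and put $\psi^0_v=\sqrt{2/d_0}\,x(v)$. For $1\le l\le L$,

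$$
\varphi^l_v=\Big(\sigma,\ \big(f^{-1}\psi^{l-1}_{v+u}\big)_{u\in\{0,\dots,f-1\}^2}\Big),\qquad
z^l_{c,v}=\langle w^l_c,\varphi^l_v\rangle,\qquad
\psi^l_v=\sqrt{2/d}\,\big(\max(z^l_{c,v},0)\big)_{c\le d},
\tag{1}
$$

where the $w^l_c$ are independent standard Gaussian vectors. We call $(l,c)$ a *channel*, $(l,c,v)$ a *neuron*, and $\varphi^l_v$ its *feature vector*. The receptive field of this neuron is $v+\{0,\dots,l(f-1)\}^2$.

**Definition 1** (Linear Regions). A linear region is a nonempty set of inputs obtained by prescribing a strict sign for every pre-activation. Let $R_{\mathcal N,\theta}$ be the number of linear regions and let $R_{\mathcal N}=\max_\theta R_{\mathcal N,\theta}$, as in Xiong et al. (2020). Let $R^{\square}_{\mathcal N,\theta}$ be the number of regions that meet the cube $[-1,1]^D$.

The *state* of a neuron records whether $z>0$ or $z\le0$. Once the states in earlier layers are fixed, a layer is affine in the input. The usual bound for hyperplane arrangements (Zaslavsky, 1975) therefore gives the following.

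**Lemma 1.** *Suppose that the input ranges over a subset of $\mathbb R^m$ on which at most $k$ neurons in each layer change state. Then the number of state patterns is at most $\big(\sum_{i\le m}\binom ki\big)^L\le(k+1)^{mL}$. In particular, $R_{\mathcal N}\le(ed)^{LD}$.*

In the other direction, Theorem 5(i) of Xiong et al. (2020), with a grid of hyperplanes in the last layer, gives

$$
R_{\mathcal N}\ge\lfloor d/d_0\rfloor^{\,Ld_0(n_1-L(f-1))(n_2-L(f-1))}.
\tag{2}
$$

Thus $R_{\mathcal N}=d^{(1+o(1))LD}$ when $d$, $n_1/L$ and $n_2/L$ tend to infinity. Shrinking all biases by a common factor shrinks the regions by that factor, so the maximum is the same in the cube.

## 3. The Number of Linear Regions for Random Multi-layer CNNs

### 3.1. Bounded Images

Put

$$
t=\log(L\log d),\qquad \Xi=t^2(\log d)^{14/15}+t^{29}.
$$

**Theorem 1.** *Let $L\le d^{1/40}$. With probability at least $1-L^{-1}e^{-\sqrt{\log d}}$, simultaneously for all image sizes,*

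$$
\Big(\frac{d}{C\log d}\Big)^{D}\le R^{\square}_{\mathcal N,\theta}\le\big(d\,e^{C\Xi}\big)^{D}.
$$

**Corollary 1** (Asymptotic Analysis). *Let $d\to\infty$. The following hold with probability tending to one, uniformly in the image size.*

*(i) If $\log L=o((\log d)^{1/30})$, then $R^{\square}_{\mathcal N,\theta}=d^{(1+o(1))D}$. In this range we also have $\mathbb E\log R^{\square}_{\mathcal N,\theta}=(1+o(1))D\log d$.*

*(ii) If $L\le d^{1/40}$, then $(R^{\square}_{\mathcal N,\theta})^{1/D}\le d^{1+o(1)}\exp\big(C(\log L)^{58}\big)$.*

*Proof.* In case (i), $\Xi=o(\log d)$. By Lemma 1, the exceptional event contributes $o(D)$ to $\mathbb E\log R^\square_{\mathcal N,\theta}$. For (ii), use $\Xi\le(\log d)^{29/30}+2t^{58}$. ∎

Theorem 1 follows from a statement about how the region boundaries meet.

**Theorem 2** (Robust General Position). *Let $L\le d^{1/40}$. With probability at least $1-\frac12L^{-1}e^{-\sqrt{\log d}}$, for every image size and every $x\in[-1,1]^D$,*

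$$
\#\big\{(l,c,v):\ |z^l_{c,v}(x)|\le e^{-C\Xi}/d\big\}\le C\,\Xi D.
$$

The count is over all layers together. For $f\ge2$, counting dimensions in one receptive field would allow on the order of $L^2$ vanishing neurons at each position. Theorem 2 says that no image can come close to this at most positions at once.

*Outline of the Proof of Theorem 2.* Suppose that too many neurons nearly vanish in some window. Within each channel, take the approximate rank of their feature vectors, and let $g$ be the sum of these ranks. The image then imposes $g$ independent constraints on the weights. Because weights are shared, $g$ may be far smaller than the number of pixels in the window, so a union bound over all images fails.

We show that a small $g$ forces the image to be simple. First, a linear relation among deep feature vectors forces the same relation among the underlying patches (Lemma 2). Second, translating these relations shows that certain Hankel matrices of the image have low rank (Lemma 4). Third, such images have short descriptions (Lemma 3). A covering argument handles the irregular union of the receptive fields (Lemma 5). The resulting descriptions are few enough for a union bound against the $g$ constraints, whatever the value of $g$.

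**Remark 1.** No bound on $\mathbb E R^\square_{\mathcal N,\theta}$ can give Theorem 1. Fix $L,d,m$, and choose parameters that satisfy (2) in the cube of $m\times m$ images. Regions are defined by strict inequalities, so the same lower bound $r_m$ holds on a neighborhood of these parameters, of probability $p_m>0$. An $n\times n$ image contains $\lfloor n/m\rfloor^2$ disjoint blocks whose patterns can be chosen separately. Hence $\mathbb ER^\square_{\mathcal N,\theta}\ge p_mr_m^{\lfloor n/m\rfloor^2}$. Letting $n\to\infty$ and then $m\to\infty$ gives

$$
\liminf_{n\to\infty}D^{-1}\log\mathbb ER^\square_{\mathcal N,\theta}\ge L\log\lfloor d/d_0\rfloor .
$$

### 3.2. The Whole Input Space

A simpler argument treats unbounded inputs, at the price of a worse dependence on depth.

**Theorem 3.** *Let $L\le d^{1/40}$. With probability at least $1-3/d$, simultaneously for all image sizes,*

$$
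\Big(\frac{d}{C\log d}\Big)^{D}\le R_{\mathcal N,\theta}\le\big(d\,(L\log d)^{CL}\big)^D .
$$

*In particular, $R_{\mathcal N,\theta}=d^{(1+o(1))D}$ when $L=o(\log d/\log\log d)$.*

## 4. Expressivity Comparison of Different Network Architectures

### 4.1. Deep CNNs vs. Shallow CNNs

Xiong et al. (2020, Theorem 6) compare a CNN $\mathcal N_1$ with $L\ge2$ layers of $d$ channels to a one-layer CNN $\mathcal N_2$ with $Ld^2$ channels. Both have $\Theta(Ld^2)$ parameters. For large $L$, the maximal count strongly favors $\mathcal N_1$.

For typical parameters the order is reversed. Apply Theorem 1 to both networks, in the range of Corollary 1(i). With probability tending to one,

$$
R^\square_{\mathcal N_1,\theta}=d^{(1+o(1))D},\qquad R^\square_{\mathcal N_2,\theta}=d^{(2+o(1))D}.
$$

By Theorem 3, the same holds on the whole input space for every fixed $L\ge2$.

### 4.2. CNNs vs. Networks without Tied Weights

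Our CNN has at most $LdD$ neurons. For a network with this many neurons and no tied weights, the Hanin–Rolnick bound has the form $(CLd)^D$. Remark 1 shows that this prediction is false for the mean of a CNN. Corollary 1(i) shows that it is correct for a typical CNN, to first order in the exponent.

## 5. Conclusion and Future Work

The exponential gain from depth in wide CNNs is confined to atypical parameters, however large the images are. Several questions remain.

(1) Our dependence on depth is quasi-polynomial. The exponents are not optimized, and the bounds are not informative at practical sizes. We expect the true dependence to be polynomial.

(2) For large depth, we use bounded inputs and a fixed positive bias variance in Lemma 2(c). We do not know whether Theorem 1 holds on the whole input space.

(3) Strides, pooling, narrow networks and trained parameters are not covered.

---

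# Supplementary Material

Throughout, $L\le d^{1/40}$ and $K=fL$. A rectangle is a product of two intervals of integers, and its sides are measured by their numbers of points. Every receptive field has side at most $K$. We extend images by zero and use (1) at all $v\in\mathbb Z^2$. An input $x:\mathbb Z^2\to[-1,1]^{d_0}$ is called *bounded*.

## A. Preliminary on Concentration and Approximate Rank

We use three standard inequalities.

- **Vapnik–Chervonenkis** (Devroye et al., 1996, Theorem 12.5). Suppose that a class of sets cuts out at most $S$ subsets of any $d$ points. For $d$ i.i.d. samples, all empirical frequencies are within $y$ of the true probabilities, except with probability $8Se^{-dy^2/32}$.
- **Sudakov** (Vershynin, 2018, Section 7.4). If a subset $S$ of a Euclidean space contains $N$ points at mutual distance at least $\rho$, then $\rho\sqrt{\log N}\le C\,\mathbb E\sup_{y\in S}\langle G,y\rangle$, where $G$ is standard Gaussian.
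- **Gaussian matrix series** (Tropp, 2015, Theorem 4.1.1). For $p\times q$ matrices $B_i$ and independent standard Gaussians $g_i$, we have $\mathbb E\|\sum g_iB_i\|\le\big(2\log(p+q)\sum\|B_i\|^2\big)^{1/2}$, in operator norm.

Let $\operatorname{rk}_\delta M$ be the number of singular values of $M$ greater than $\delta$. Equivalently, it is the least rank of a matrix within operator distance $\delta$ of $M$. It does not increase on passing to a submatrix, and $\operatorname{rk}_{\delta+\delta'}(M+M')\le\operatorname{rk}_\delta M+\operatorname{rk}_{\delta'}M'$.

## B. The Feature Vectors of a Random CNN

Let $\lambda_l$ be the law of a sum of $l$ independent uniform elements of $\{0,\dots,f-1\}$. Put $\Lambda_l(u)=\lambda_l(u_1)\lambda_l(u_2)$. This is the effective receptive field of Luo et al. (2016).

For the proof of Theorem 3, replace $\sigma$ in (1) by $\sigma x_0$, where $x_0$ is an extra input coordinate. The network is then positively homogeneous. Ordinary inputs, including all bounded ones, have $x_0=1$. Define

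$$
\|x\|_{l,v}^2=l\sigma^2x_0^2+\frac2{d_0}\sum_u\Lambda_l(u)|x(v+u)|^2 .
$$

**Lemma 2.** *Let $\Gamma=CL^2\sqrt{\log d}$ and $\eta=\exp(-C\log^{3/2}(2L))$. With probability at least $1-1/d$, the following hold for all $l,c,v$ and all inputs $x,x'$.*

*(a) $\frac12\|x\|_{l,v}\le|\varphi^l_v(x)|\le2\|x\|_{l,v}$.*

*(b) $|\varphi^l_v(x)-\varphi^l_v(x')|\le2\|x-x'\|_{l,v}$ and $|z^l_{c,v}(x)-z^l_{c,v}(x')|\le2\Gamma\|x-x'\|_{l,v}$.*

*(c) If $x$ is bounded, $Z$ lies in a square of side $K$, and $\alpha\in\mathbb R^Z$, then*

$$
\Big|\sum_{v\in Z}\alpha_v\varphi^l_v(x)\Big|^2\ge\eta\sum_u\Lambda_l(u)\Big|\sum_{v\in Z}\alpha_vx(v+u)\Big|^2 .
$$

Parts (a) and (b) are convolutional versions of familiar estimates. We use the union-of-subspaces argument of Bora et al. (2017). Dirksen et al. (2025) give sharp Lipschitz bounds in the fully-connected case. The proof of (c) uses a decay of angles that is known for infinitely wide fully-connected networks (Hayou et al., 2019).

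*Proof.* **Step 1: a uniform law of large numbers.** Fix $l$ and condition on the earlier layers. By translation invariance, it suffices to consider $v$ in one square of side $K$. The vectors $\varphi^l_v$ depend on at most $CL^2$ input coordinates. By Lemma 1, the earlier neurons that feed them have at most $\exp(CL^3\log d)$ state patterns. For each pattern, every $\varphi^l_v$ is a linear map of the input. The ranges of these maps span a subspace $E$ of dimension $k\le CL^4$.

For each such $E$, consider the functions

$$
F(w)=\sum_{i=1}^{K^2}\langle w,\xi_i\rangle\,\mathbf 1\{\langle w,\zeta_i\rangle>0\},\qquad \xi_i,\zeta_i\in E .
$$

On $d$ given points, the indicators have at most $(d+1)^{kK^2}$ patterns. Given these, $F$ is linear in $(\xi_i)$. So the sets $\{|F|>y\}$ cut out at most $\exp(CL^6\log d)$ subsets. Apply the Vapnik–Chervonenkis inequality with deviation $d^{-1/3}$, and integrate over the levels of $F^2$. Writing $\mathbb E_d$ for the average over $w^l_1,\dots,w^l_d$, we get

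$$
\big|\mathbb E_d\min(F^2,\Gamma^2)-\mathbb E\min(F^2,\Gamma^2)\big|\le\Gamma^2d^{-1/3}.
\tag{3}
$$

By the $\chi^2$ tail bound, the projection of every $w^l_c$ onto $E$ has norm at most $\Gamma$. A union bound shows that both statements hold for all $l,E,F$ with probability at least $1-1/d$. We work on this event.

Put $\gamma=d^{-1/5}\le L^{-8}$. Suppose that $|F(w)|\le|\langle w,\xi\rangle|$ for all $w$, with $\xi\in E$. After scaling to $|\xi|=1$, truncation at $\Gamma^2$ does not affect the sample, and it changes the expectation by at most $1/d$. Hence

$$
|2\mathbb E_dF^2-2\mathbb EF^2|\le\gamma|\xi|^2 .
\tag{4}
$$

**Step 2: proofs of (a) and (b).** By (4), the ratio of $|\psi^l_v|^2$ to $|\varphi^l_v|^2$ lies in $[1-\gamma,1+\gamma]$. Induction gives

$$
(1-\gamma)^l\|x\|_{l,v}^2\le|\varphi^l_v|^2\le(1+\gamma)^l\|x\|^2_{l,v},
\tag{5}
$$

which proves (a).

Along the segment from $x$ to $x'$, the relevant states change only finitely often. Elsewhere the derivative $\dot\varphi^l_v$ lies in the current subspace $E$. Apply (4) to $F=\langle w,\dot\varphi^l_v\rangle\mathbf 1\{\langle w,\varphi^l_v\rangle>0\}$. This gives $|\dot\psi^l_v|^2\le(1+\gamma)|\dot\varphi^l_v|^2$. By induction $|\dot\varphi^l_v|\le2\|x-x'\|_{l,v}$. Also $|\dot z^l_{c,v}|\le\Gamma|\dot\varphi^l_v|$. Integrating proves (b).

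**Step 3: angles decay.** Let $x$ be bounded. By (5), $\big||\varphi^l_v|^2-l\sigma^2\big|\le C$ and $|\varphi^l_v|^2\ge l/C$. For $v,v'$ in a square of side $K$, let $y=|\varphi^l_v-\varphi^l_{v'}|^2$, and let $\vartheta$ be the angle between the two vectors. Their norms differ by at most $C/\sqrt l$, so

$$
l\vartheta^2/C\le y\le C/l+Cl\vartheta^2 .
\tag{6}
$$

The arc-cosine formula (Cho and Saul, 2009) and (4) give

$$
|\psi^l_v-\psi^l_{v'}|^2\le y-\tfrac2\pi|\varphi^l_v||\varphi^l_{v'}|(\sin\vartheta-\vartheta\cos\vartheta)+\gamma y\le y-\frac{l\vartheta^3}{C}+\frac C{l^2}.
\tag{7}
$$

We claim that $y\le M/l$ for all such pairs, where $M$ is a large constant. This is clear for $l=1$. Assume it for $l$. If $y\le M/(3l)$, then (7) is at most $M/(l+1)$. Otherwise (6) gives $\vartheta^2\ge M/(Cl^2)$, and (7) is at most

$$
M/l-(M^{3/2}/C-C)/l^2\le M/(l+1).
$$

Averaging over the $f^2$ offsets in (1) proves the claim for $l+1$. By (6), we conclude that $\vartheta\le C/l$.

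**Step 4: proof of (c).** Let $\xi=\sum\alpha_v\varphi^l_v$ and $F(w)=\sum\alpha_v\max(\langle w,\varphi^l_v\rangle,0)$. Assume first that $|\xi|=1$. Let $\mathcal B$ be the event that the numbers $\langle w,\varphi^l_v\rangle$, $v\in Z$, do not all have the same sign. We have $F(w)-F(-w)=\langle w,\xi\rangle$, and outside $\mathcal B$ one of the two terms vanishes. Therefore

$$
F(w)^2+F(-w)^2\ge\langle w,\xi\rangle^2\big(1-\tfrac12\mathbf 1_{\mathcal B}\big).
\tag{8}
$$

Next we show that

$$
\mathbb E[\langle w,\xi\rangle^2\mathbf 1_{\mathcal B}]\le\mu_l:=\min\big(1,\ C\sqrt{\log(2L)}/l\big).
$$

Only $l\ge C$ needs proof. By Step 3, there is a unit vector $e$ such that each $\varphi^l_v$ is a positive multiple of $e+\zeta_v$, with $\zeta_v\perp e$ and $|\zeta_v|\le C/l$. Write $w=ge+w'$ with $w'\perp e$. On $\mathcal B$ we have $|g|\le Y:=\max_v|\langle w',\zeta_v\rangle|$. Integrating over $g$ bounds the expectation by $C\,\mathbb E[Y(1+\langle w',\xi\rangle^2)]$. Since $\mathbb EY^2\le C\log(2L)/l^2$, Cauchy–Schwarz gives the claim.

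Now truncate (8) at $\Gamma^2$, use the symmetry of $w$, and apply (3). We obtain

$$
\Big|\sum\alpha_v\psi^l_v\Big|^2=2\mathbb E_dF^2\ge(1-\mu_l/2-\gamma)\Big|\sum\alpha_v\varphi^l_v\Big|^2 .
$$

By scaling, this holds for every $\alpha$. Moreover, (1) gives

$$
\Big|\sum_v\alpha_v\varphi^l_v\Big|^2\ge f^{-2}\sum_u\Big|\sum_v\alpha_v\psi^{l-1}_{v+u}\Big|^2.
$$

Iterate these two inequalities down to the input. Since $\sum_{l\le L}(\mu_l+\gamma)\le C\log^{3/2}(2L)$, part (c) follows. ∎

## C. Hankel Matrices and Rectangles

The three lemmas in this section do not involve the network. Write each rectangle $Q$ as $P+P'$, where a side of length $b$ is split into sides of lengths $\lceil b/2\rceil$ and $\lfloor b/2\rfloor+1$. For $y:Q\to\mathbb R$, define the Hankel matrix

$$
\operatorname{Han}_Q(y)=\big(y(p+p')\big)_{p\in P,\ p'\in P'}.
$$

The Gaussian width estimate in the next proof is a two-dimensional form of an argument of Cai et al. (2016).

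**Lemma 3.** *For $r\ge0$ and $\delta>0$, the set $\{y\in[-1,1]^Q:\operatorname{rk}_\delta\operatorname{Han}_Q(y)\le r\}$ can be partitioned into at most*

$$
\exp\big(C(r+1)\log^3(2|Q|)\log(2+1/\delta)\big)
$$

*parts, each of $\ell^\infty$-diameter at most $2|Q|\delta$.*

*Proof.* For $q\in Q$, let $E_q$ be the indicator matrix of $p+p'=q$, and let $m(q)$ be its number of ones. The matrices $E_q/\sqrt{m(q)}$ form an orthonormal basis of the Hankel matrices for the Frobenius inner product. Each $E_q$ has operator norm one. Along a side of length $b$, the multiplicities are $\min(i,b+1-i)$ for $1\le i\le b$. Hence $\sum_q1/m(q)\le C\log^2(2|Q|)$. A standard Gaussian element $G$ of this space therefore satisfies $\mathbb E\|G\|\le C\log^{3/2}(2|Q|)$.

Consider a subset of our Hankel matrices of Frobenius diameter at most $\rho$, where $\rho\ge2|Q|\delta$. The difference of two members has at most $2r$ singular values above $2\delta$. So its nuclear norm is at most $(\sqrt{2r}+1)\rho$. By duality, the Gaussian width of the subset is at most $C\sqrt{r+1}\,\rho\log^{3/2}(2|Q|)$. By Sudakov's inequality, the subset splits into at most $\exp(C(r+1)\log^3(2|Q|))$ parts of diameter at most $\rho/2$.

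Start with $\rho=2|Q|$ and repeat until $\rho\le2|Q|\delta$. Every value $y(q)$ is an entry of the matrix, so the lemma follows. ∎

The next lemma is where translation invariance of the filters is used. It is a covering argument in the spirit of Shearer's inequality (Chung et al., 1986).

**Lemma 4.** *Let $y:\mathbb Z^2\to\mathbb R$, and let $Q$ be a rectangle with sides at most $s$. For finitely many indices $\chi$, let $Z_\chi,U_\chi\subset\mathbb Z^2$ be finite. Suppose that each $Z_\chi$ lies in a square of side at most $s$, and that $Q\subset v+U_\chi$ for all $v\in Z_\chi$. Put $M_\chi=(y(v+u))_{v\in Z_\chi,u\in U_\chi}$ and $n=\sum_\chi|Z_\chi|>0$. Then*

$$
\operatorname{rk}_{\delta\sqrt{|Q|}}\operatorname{Han}_Q(y)\le\frac{8s^2\log(4|Q|)}{n}\sum_\chi\operatorname{rk}_\delta M_\chi .
$$

*Proof.* For each $\chi$ there are at most $4s^2$ shifts $b\in P-Z_\chi$. The rows of $\operatorname{Han}_Q(y)$ indexed by $P\cap(Z_\chi+b)$ form a submatrix of $M_\chi$. Indeed, if $v+b\in P$ and $p'\in P'$, then $v+b+p'\in Q$, and so $b+p'\in U_\chi$.

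Each row is covered by exactly $n$ pairs $(\chi,b)$. Select each pair independently with probability $\min(1,\log(4|Q|)/n)$. With probability at least $3/4$, all rows are covered. By Markov's inequality, with probability at least $1/2$ the sum of $\operatorname{rk}_\delta M_\chi$ over the selected pairs is at most the claimed bound.

Fix a selection with both properties, and assign each row to one selected pair that covers it. This divides the rows into at most $|Q|$ blocks. Approximating each block within $\delta$ approximates the whole matrix within $\delta\sqrt{|Q|}$. ∎

To apply Lemma 4, we must cover most of a family of receptive fields by rectangles for which the ratios $s^2/n$ have a small sum.

**Lemma 5.** *Let $\rho,H$ be positive integers. Let $\mathcal W$ be a family of $N<2^H$ rectangles, with repetitions allowed, each containing the origin and having sides at most $\rho$. Let $0<\varepsilon\le1/2$ and $\varepsilon^3N\ge2\rho$. Then there are rectangles $Q_i$, nonempty subfamilies $\mathcal W_i$ and numbers $s_i$ such that:*

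*(i) $Q_i$ has sides at most $s_i$ and is contained in every member of $\mathcal W_i$;*

*(ii) for each $i$, the corners of one fixed type (for example, north-east) of the members of $\mathcal W_i$ lie in a square of side at most $s_i$;*

*(iii) $\sum_is_i^2/|\mathcal W_i|\le16H\rho^2/(\varepsilon^4N)$;*

*(iv) all but at most $20\varepsilon HN$ members of $\mathcal W$ are contained in $\bigcup_iQ_i$.*

*Proof.* We treat the four closed quadrants separately. Consider the north-east one. Mark each member by its north-east corner plus a vector in $(0,\frac12)^2$, chosen so that no two marks share a coordinate.

We build a binary tree of half-open boxes $X$, with root $(-\frac12,\rho-\frac12]^2$ at depth zero. The task at $X$ is to cover $\Pi\cap X$ for the members $\Pi$ marked in $X$, apart from some that we discard. Let $X$ have depth $h$ and contain $n$ marks.

- If $X$ contains no lattice point, stop.
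- If $n<\varepsilon N2^{-h}$, or if a side of $X$ contains more than $\rho/(\varepsilon2^h)$ integers, discard these $n$ members and stop.
- Otherwise split $X$ as follows.

In the last case $\rho/(\varepsilon2^h)\ge1$, so $n\ge\varepsilon^2N/\rho\ge2/\varepsilon$. Cut $X$ into four half-open boxes at the $m$-th smallest abscissa and the $m$-th smallest ordinate of its marks. The north-west and south-east boxes contain equally many marks, hence at most $n/2$ each. As $m$ runs from $1$ to $n$, the number of marks in the north-east box falls from at least $n-2$ to zero, in steps of at most two. Choose $m$ so that this number lies in $[\varepsilon n,2\varepsilon n]$.

Let $\mathcal W_i$ consist of the members marked in the north-east box, and discard them. Let $Q_i$ be the set of lattice points of the south-west box, omitting this index if there are none. Put $s_i=2\rho/(\varepsilon2^h)$. Properties (i) and (ii) hold. The task is complete for members marked in the south-west box. For the remaining members, what is left is exactly the task at the north-west or south-east box. These two boxes are the children of $X$.

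At depth $h$ there are at most $2^h$ boxes, each with at most $N2^{-h}$ marks. Thus only depths $h<H$ matter. The boxes at one depth have disjoint projections on each axis, so at most $2\varepsilon2^h$ of them have an overlong side. At each depth we therefore discard at most $\varepsilon N$ members for small $n$, at most $2\varepsilon N$ for long sides, and at most $2\varepsilon N$ in splits.

Finally, $|\mathcal W_i|\ge\varepsilon^2N2^{-h}$. So each depth contributes at most $4\rho^2/(\varepsilon^4N)$ to the sum in (iii). Summing over depths and quadrants proves (iii) and (iv). ∎

## D. Proof of Theorem 2

**Parameters.** Put

$$
\tau=t(\log d)^{14/15},\qquad H=\lceil50t\rceil,\qquad J=7H+\Big\lceil\frac{\log d}\tau\Big\rceil,\qquad A=(JH)^{14},
$$

and let $\delta_k=d^{-1}e^{-7(H-k)\tau}$ for $0\le k\le H$. Since $\log\log d\le t\le\log d$, the following hold for large $d$.

- Any fixed product of powers of $C$, $K$, $\Gamma$ and $1/\eta$ is at most $e^\tau$.
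- We have $AK^2\le Ce^{28t}<2^H$ and $e^{-J\tau}\le\delta_0$.
- We have $JH\le C(t^2+(\log d)^{1/15})$. Hence $AH\le C\Xi$, and also $\delta_0\ge e^{-C\Xi}/d$.

**Step 1: reduction to one window.** For $1\le j\le J$, let

$$
I_{l,j}=\{i:\lambda_l(i)\ge e^{-2j\tau}\max\lambda_l\}.
$$

Convolution preserves log-concavity, so $\lambda_l$ is log-concave and $I_{l,j}$ is an interval. If $\log\lambda_l$ falls by more than $2\tau$ at distance $b$ from a mode, it falls by more than $2j\tau$ at distance $jb$. Hence $|I_{l,j}|\le j(|I_{l,1}|+1)\le2j|I_{l,1}|$.

For a power of two $a\le K$, let $\mathcal V_a$ be the set of neurons $(l,c,v)$ such that $a\le|I_{l,1}|<2a$ and $0\in v+I_{l,1}^2$. Within each channel, their positions lie in a square of side $K$. We will prove the following claim.

> With probability at least $1-1/d-e^{-\tau/3}$, for every $a$ and every bounded $x$, fewer than $Aa^2$ neurons of $\mathcal V_a$ satisfy $|z(x)|\le\delta_0$.

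The claim implies the theorem. Indeed, for any neuron of an $n_1\times n_2$ image, the square $v+I_{l,1}^2$ contains a pixel in $a\mathbb Z^2$, for the appropriate $a$. Numbering the pixels from $(1,1)$, there are at most $n_1n_2/a^2$ such pixels. There are at most $H$ values of $a$. Applying the claim to translates of $x$ bounds the total count by $AHn_1n_2\le C\Xi D$. The failure probability is less than $\frac12L^{-1}e^{-\sqrt{\log d}}$.

Suppose now that the conclusions of Lemma 2 hold but the claim fails for some $a$ and $x$. Choose a set $W_0\subset\mathcal V_a$ of exactly $Aa^2$ neurons with $|z(x)|\le\delta_0$.

**Step 2: choice of a scale.** For $\mathbf j=(j_1,j_2)\in\{1,\dots,J\}^2$, associate with a neuron $(l,c,v)\in\mathcal V_a$ the rectangle $v+I_{l,j_1}\times I_{l,j_2}$. It contains the origin and has sides at most $\rho=4Ja$.

We define $W_0\supset W_1\supset\dots\supset W_H$. Given $W_k$, apply Lemma 5 to its rectangles for each $\mathbf j$, with $\varepsilon=1/(40J^2H^2)$. Let $W_{k+1}$ consist of the neurons whose rectangles are covered for every $\mathbf j$. Each step removes a fraction at most $20\varepsilon HJ^2=1/(2H)$. Thus $|W_k|\ge Aa^2/2$ throughout, which also ensures the hypothesis $\varepsilon^3|W_k|\ge2\rho$.

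For a channel $\chi$, let $\Phi_{\chi,k}(x)$ be the matrix whose rows are the feature vectors of its neurons in $W_k$. Put

$$
g_k=\sum_\chi\operatorname{rk}_{\delta_k}\Phi_{\chi,k}(x).
$$

Feature vectors have norm at least $\sigma>\delta_k$, so each channel that meets $W_k$ contributes at least one. Hence $g_H\ge1$, while $g_0\le Aa^2<2^H$. There is therefore some $k<H$ with $g_{k+1}\ge g_k/2$. Fix it, and write $g=g_k$.

**Step 3: a short description of the image.** Let $(Q_i,\mathcal W_i,s_i)$ be one of the triples obtained from $W_k$ and $\mathbf j$. Let $y$ be one of the $d_0$ input channels of $x$. For $\chi=(l,c)$, let $Z_\chi$ be the set of its positions in $\mathcal W_i$, and let $U_\chi=I_{l,j_1}\times I_{l,j_2}$.

On $U_\chi$ we have $\sqrt{\Lambda_l}\ge e^{-(j_1+j_2)\tau}/K$. By Lemma 2(c), each singular value of the matrix $M_\chi$ in Lemma 4 is at most $K\eta^{-1/2}e^{(j_1+j_2)\tau}$ times the corresponding singular value of $\Phi_{\chi,k}(x)$. Set

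$$
\delta_{k,\mathbf j}=\delta_kK^2\eta^{-1/2}e^{(j_1+j_2)\tau},\qquad r=\operatorname{rk}_{\delta_{k,\mathbf j}}\operatorname{Han}_{Q_i}(y).
$$

Since $|Q_i|\le K^2$, Lemma 4 gives $r\le CHg\,s_i^2/|\mathcal W_i|$. The same bound holds for $r+1$, because $\mathcal W_i$ meets at most $g$ channels, each in at most $s_i^2$ neurons. Sum over $\mathbf j$, $i$ and the input channels. By Lemma 5(iii),

$$
\sum(r+1)\le CHg\,J^2\,\frac{H\rho^2}{\varepsilon^4Aa^2}\le b:=\frac{CgH^{10}J^{12}}A .
\tag{9}
$$

For each term of this sum, record an *item*. It consists of $\mathbf j$, the index of the input channel, $Q_i$, $r$, and the part containing $y|_{Q_i}$ in a partition from Lemma 3. These partitions are fixed in advance. The recorded part has diameter at most

$$
2K^2\delta_{k,\mathbf j}\le\delta_ke^{(j_1+j_2+1)\tau}.
\tag{10}
$$

All rectangles lie in $[-K,K]^2$, and $\delta_{k,\mathbf j}\ge e^{-J\tau}$. So there are at most $\exp(C(r+1)H^3J\tau)$ possible items with a given $r$. There are at most $2^b$ sequences of positive integers with sum at most $b$. For given $a,k,g$, the number of lists of items satisfying (9) is therefore at most

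$$
\exp(CbH^3J\tau)\le\exp\big(Cg\tau/(JH)\big)\le e^{g\tau/2}.
\tag{11}
$$

For each list, fix one bounded input consistent with all its items, if there is one. Let $\mathcal X_{a,k,g}$ be the set of these inputs. *This set does not depend on the parameters of the network.* Let $\tilde x$ be the representative of the list of $x$.

**Step 4: transfer to the representative.** Let $(l,c,v)\in W_{k+1}$. For $u\in I_{l,J}^2$, choose $j_1,j_2$ minimal with $u\in I_{l,j_1}\times I_{l,j_2}$. Then $\sqrt{\Lambda_l(u)}\le e^{-(j_1+j_2-2)\tau}$. By the definition of $W_{k+1}$, the pixel $v+u$ lies in a rectangle recorded for this $\mathbf j$. So (10) gives

$$
\sqrt{\Lambda_l(u)}\,|x(v+u)-\tilde x(v+u)|_\infty\le\delta_ke^{3\tau}.
$$

For $u\notin I_{l,J}^2$ the same bound holds, because $\sqrt{\Lambda_l(u)}\le e^{-J\tau}\le\delta_0$. Thus $\|x-\tilde x\|_{l,v}\le2K\delta_ke^{3\tau}$. By Lemma 2(b),

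$$
|z^l_{c,v}(\tilde x)|\le\delta_ke^{4\tau}=\delta_{k+1}e^{-3\tau},\qquad
\|\Phi_{\chi,k+1}(x)-\Phi_{\chi,k+1}(\tilde x)\|\le\delta_{k+1}/2 .
$$

It follows that $\sum_\chi\operatorname{rk}_{\delta_{k+1}/2}\Phi_{\chi,k+1}(\tilde x)\ge g_{k+1}\ge g/2$.

If a matrix with at most $K^2$ rows has $\operatorname{rk}_\delta\ge r$, we can successively choose $r$ rows, each at distance more than $\delta/K$ from the span of the earlier ones. Otherwise, projecting all rows onto that span would give an approximation within $\delta$ of rank less than $r$.

We therefore obtain a sequence of $\lceil g/2\rceil$ neurons of $\mathcal V_a$, sorted by layer and channel, with two properties at $\tilde x$:

- each pre-activation has absolute value at most $\delta_{k+1}e^{-3\tau}$;
- each feature vector has distance at least $\delta_{k+1}/(2K)$ from the span of the earlier ones in its channel.

Call such a sequence a *certificate* at $\tilde x$.

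**Step 5: certificates are unlikely.** Fix $a,k,g$ and $\tilde x\in\mathcal X_{a,k,g}$. We bound the expected number of certificates, without conditioning on the event of Lemma 2. For a fixed sequence, reveal the network layer by layer, and within a layer reveal the listed pre-activations in order. The feature vectors are determined by the earlier layers. So each new pre-activation is conditionally Gaussian, and its standard deviation is the distance in the second property.

A term that starts a new channel can be chosen in at most $LdK^2$ ways, and its standard deviation is at least $\sigma$. A term that continues a channel can be chosen in at most $K^2$ ways, and its standard deviation must be at least $\delta_{k+1}/(2K)$. Since $\delta_{k+1}\le1/d$, the expected number of certificates is at most

$$
\Big(\big(LK^2/\sigma+2K^3\big)e^{-3\tau}\Big)^{\lceil g/2\rceil}\le e^{-g\tau}.
$$

By (11), the probability that a certificate exists for some $a,k,g,\tilde x$ is at most $H^2\sum_{g\ge1}e^{-g\tau/2}\le e^{-\tau/3}$. Adding the failure probability of Lemma 2 proves the claim and the theorem. ∎

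## E. Proofs of Theorems 1 and 3

*Proof of the lower bounds.* Divide the space $[-1,1]^{f^2d_0}$ of patches into equal cubes of side $\delta$. Consider two cubes whose centers $p,p'$ satisfy $|p-p'|\ge C_1\delta$, where $C_1$ is a large constant. With probability at least $1/C$, the weight vector $\omega$ of a first-layer filter satisfies $|\omega|\le2$ and $\langle\omega,p-p'\rangle\ge|p-p'|$. The ranges of $\langle\omega,\cdot\rangle$ on the two cubes are then separated by a gap of length at least $\delta$ inside $[-C,C]$. So the filter, with its independent bias, separates the cubes with probability at least $\delta/C$.

Take $\delta$ to be about $C_2\log d/d$, with $C_2$ large. With probability at least $1-1/d$, every such pair is separated by one of the $d$ filters. On this event, for every image size, each region meets $[-1,1]^D$ in a set of $\ell^\infty$-diameter at most $C\log d/d$. Since the biases have densities, almost surely no pre-activation vanishes on an open set. The regions thus cover the cube up to measure zero. Comparing volumes gives

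$$
R_{\mathcal N,\theta}\ge R^\square_{\mathcal N,\theta}\ge\big(d/(C\log d)\big)^D. \qquad ∎
$$

*Proof of the upper bound in Theorem 1.* Work on the event constructed in Section D, on which Lemma 2 also holds. Cover $[-1,1]^D$ by at most $(C\Gamma/\delta_0)^D$ subcubes of side at most $\delta_0/(4\Gamma)$. By Lemma 2(b), a neuron with $|z|>\delta_0$ at the center of a subcube has constant sign on that subcube. At most $AHD$ other neurons remain. Therefore

$$
R^\square_{\mathcal N,\theta}\le(C\Gamma/\delta_0)^D\,2^{AHD}\le(d\,e^{C\Xi})^D. \qquad ∎
$$

*Proof of the upper bound in Theorem 3.* Put $m=K\lceil\log d\rceil$. Cut each axis of the image into intervals of length $m$, the last possibly shorter. Extend each interval forward by $K$, within the image. Every receptive field lies in one of the resulting blocks, and their total area is at most $(1+1/\log d)^2n_1n_2$. The number of patterns of the image is at most the product of the numbers for the blocks. It therefore suffices to prove the bound for blocks with sides at most $2m$, since the extra area only changes $C$.

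Fix a block size, with $M\le C(L\log d)^2$ input values. Sort the $M+1$ coordinates of an input, including $x_0=1$, by decreasing absolute value. Record their order, their signs, and the $M$ ratios of consecutive absolute values, taking $0/0=0$. Round each ratio up to a positive multiple of $\delta$, where $1/\delta$ is an integer chosen below. These data determine an input $\tilde x$ with $\tilde x_0=1$. There are at most $(CM/\delta)^M$ possible inputs $\tilde x$.

For a neuron $(l,c,v)$, let $|x|_{l,v}$ be the largest absolute value among $x_0$ and the inputs in its receptive field. On these coordinates, the entries of $x/|x|_{l,v}$ are signed products of the recorded ratios before rounding. They therefore differ from the entries of $\tilde x/|\tilde x|_{l,v}$ by at most $M\delta$. Also,

$$
f^{-L}|x|_{l,v}/C\le\|x\|_{l,v}\le C\sqrt L\,|x|_{l,v}.
$$

Take $1/\delta=\lceil Cf^L\Gamma L^{3/2}M^2d\rceil$. By homogeneity and Lemma 2(a,b), the neuron has the same sign at $x$ and $\tilde x$ unless

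$$
|z^l_{c,v}(\tilde x)|\le|\varphi^l_v(\tilde x)|/(MLd).
\tag{12}
$$

Let $Y(\tilde x)$ be the number of channels in which (12) holds at some position. Given the earlier layers, the channels of a layer do so independently, each with probability at most $1/(Ld)$. Hence $\mathbb Ee^{Y(\tilde x)}\le e^2$. Take a union bound over all block sizes and all $\tilde x$. With probability at least $1-1/d$, every $Y(\tilde x)$ is at most $(L\log d)^C$.

On the set of inputs represented by $\tilde x$, at most $MY(\tilde x)$ neurons change state. By Lemma 1, this set carries at most $(L\log d)^{CLM}$ patterns. Multiplying by $(CM/\delta)^M$ gives at most $\big(d(L\log d)^{CL}\big)^M$ patterns for the block, as required. ∎
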